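\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title[Asymptotically Perfect Dense Sets of Matrices]
{Asymptotically Perfect Dense Sets of Matrices over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{51E21, 15B33, 94B05, 05B40}
\keywords{Dense set of matrices, MRD code, good random matrix, blocking set,
affine geometry of matrices}

\begin{document}

\begin{abstract}
A set of $m$-by-$n$ matrices over $\F_q$ is $k$-dense if it induces all linear
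maps on every $k$-dimensional subspace of $\F_q^m$. Such a set has at least
$q^{kn}$ elements. For $k\le\min\{m,n\}$, Yang and Honold showed that this bound
is attained if and only if $m\le n$. We ask how many rows are possible when the
bound has to be attained only asymptotically. For fixed $q$, $k$ and $\eps>0$, it
is shown that $k$-dense sets of size $(1+o(1))q^{kn}$ exist for all
$k\le m\le q^{(1-\eps)n}$ as $n\to\infty$, whereas $m=o(q^n)$ is necessary. For
fixed $q$ and $m\ge q^{(1+\eps)n}$, the minimum size of a $1$-dense set is
$(1+o(1))(q-1)m$ as $m\to\infty$. Finally, for fixed $k,m,n$ with $k\le m$ and
$k<n$, the minimum size of a $k$-dense set is $(1+o(1))q^{kn}$ as $q\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cA$ be a set of $m\times n$ matrices over the finite field $\F_q$, acting
on row vectors. In their study of good random matrices, Yang and Honold \cite{YH}
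singled out the following property.

\begin{definition}
The set $\cA$ is \emph{$k$-dense} if $\{MA:A\in\cA\}=\F_q^{k\times n}$ for every
$k\times m$ matrix $M$ of rank $k$. We write $\mu_k(m,n,q)$ for the least size of
a $k$-dense set.
\end{definition}

These sets are the blocking sets with respect to $(m-k)$-flats in the right
affine space of $m\times n$ matrices \cite[Lemma~6.3]{YH}. Counting gives
$\mu_k(m,n,q)\ge q^{kn}$. For $k\le m\le n$ equality holds, and the extremal sets
are the maximum-rank-distance (MRD) codes \cite{Del}, \cite[Th.~6.4]{YH}. For
$k\le n<m$ one has $q^{kn}<\mu_k(m,n,q)<q^{km}$ \cite[Th.~6.6]{YH}.

Two facts suggest that $m=n$ is a real barrier. First, a random matrix
$\tilde A$ is called $k$-good if $M\tilde A$ is uniformly distributed for each
$M$ as above, and its support then has at least $q^{k\max\{m,n\}}$ elements
\cite[Th.~3.6]{YH}. Thus every row beyond the $n$th costs a factor $q^k$. Second,
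Jamison \cite{Jam} and Brouwer and Schrijver \cite{BS} proved that
\begin{equation}\label{eq:JBS}
\mu_1(m,1,q)=1+m(q-1),
\end{equation}
so that for $n=1$ a second row already costs a factor close to $2$. We therefore
ask: \emph{how many rows can a $k$-dense set of size $(1+o(1))q^{kn}$ have?}

The answer is that the number of rows can be exponential in $n$. For fixed $q$,
$k$ and $\eps>0$, we prove that
\[
\mu_k(m,n,q)=(1+o(1))\,q^{kn}\qquad\text{for }k\le m\le q^{(1-\eps)n},\quad
n\to\infty
\]
(Th.~\ref{th:main}). The exponent is best possible, since $m=o(q^n)$ is necessary
(Th.~\ref{th:lower}). If $\tilde A$ is uniformly distributed over such a set,
then every $M\tilde A$ takes each value with probability at least
$(1-o(1))q^{-kn}$. Exact $k$-goodness may require a support that is doubly
exponential in $n$.

For $k=1$ we also settle the other side of the threshold. If $q$ is fixed and
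$m\ge q^{(1+\eps)n}$, then $\mu_1(m,n,q)\sim(q-1)m$ as $m\to\infty$
(Th.~\ref{th:tall}), so $n$ columns cost asymptotically no more than one.
Finally, if $k\le m$ and $k<n$ are fixed, then $\mu_k(m,n,q)\sim q^{kn}$ as
$q\to\infty$ (Th.~\ref{th:large}), in contrast to \eqref{eq:JBS}.

We know of no earlier bound of the form $(1+o(1))q^{kn}$ with $m>n$. The covering
theorem of Lov\'asz \cite{Lov} loses a factor of order $km\ln q$. Much work has
gone into the case $n=1$; see Bishnoi, D'haeseleer, Gijswijt and Potukuchi
\cite{BDGP} for probabilistic bounds and \cite{CDG,GRSZ} for recent explicit
constructions. Applied over $\F_{q^n}$, these results give $k$-dense sets over
$\F_q$. However, a blocking set with respect to flats of codimension $k$ in
$\mathrm{AG}(m',q^n)$ has at least $(q^{kn}-1)(m'-k+1)+1$ points
\cite[Eq.~(1)]{BDGP}, so that this route asymptotically loses at least a factor
$2$ once $m'>k$. The projective relatives of dense sets are the $q$-covering
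designs \cite{Etz}, whose blocks need not be graphs of linear maps.

The idea of our main proof is to let some of the values prescribed on a subspace
$W$ select a compression of $\F_q^m$. Usually this compression is injective on
$W$, and the number of rows drops at no cost. Otherwise some polynomial vanishes
on a hyperplane. Its Taylor coefficients then reveal the hyperplane, and with it
part of the prescribed values, so that few additional matrices are needed.

Several ingredients have well-known sources. Letting the data select the code
recalls bits-back coding \cite{HvC}. Passing to the first nonvanishing derivative
is standard in the polynomial method \cite{DKSS,GK}, and Lemma~\ref{le:digits} is
modelled on the grid example for the joints problem \cite{GK}.
Lemma~\ref{le:conv} uses lattice points in convex position, as in Behrend's
construction \cite{Beh}. That many requirements cost no more than the hardest
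one, as in Th.~\ref{th:tall}, was discovered for nonlinear zero-error codes by
Gargano, K\"orner and Vaccaro \cite{GKV}.

Section~\ref{sec:elem} contains the lower bound and a splitting lemma. In
Section~\ref{sec:conv} we construct dense sets from convolutions. The main
theorem is proved in Section~\ref{sec:main}, large fields are treated in
Section~\ref{sec:large}, and Section~\ref{sec:concl} lists what remains open.

Throughout, $\F=\F_q$, and matrices are identified with linear maps. A
\emph{$k$-constraint} is a pair $(W,\varphi)$, where $W\subseteq\F^m$ is a
$k$-dimensional subspace and $\varphi\colon W\to\F^n$ is linear. A matrix
\emph{satisfies} it if it agrees with $\varphi$ on $W$. Thus a set is $k$-dense
if and only if every $k$-constraint is satisfied by one of its members. We allow
$k>n$, fix a $k$-dense set $\cD_k(m,n)$ of minimum size $\mu_k(m,n)$, and put
\[
\rho_k(m,n)=q^{-kn}\mu_k(m,n).
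\]
By convention $\cD_0(m,n)=\{0\}$, and $\cD_k(m,n)$ is empty for $m<k$.

\section{Elementary Bounds}\label{sec:elem}

Every $k$-dimensional subspace projects bijectively onto some $k$ coordinates.
Hence the matrices with at most $k$ nonzero rows form a $k$-dense set, and
\begin{equation}\label{eq:crude}
\rho_k(m,n)\le\binom mk .
\end{equation}
In the other direction we have the following bound.

\begin{theorem}\label{th:lower}
If $k,n\ge1$ and $m\ge n+k-1$, then
\[
\rho_k(m,n)\ge1+\frac{m-n-k+1}{q^n}.
\]
In particular, for fixed $q$ and $k$ and $n\to\infty$, the relation
$\rho_k(m,n)\to1$ forces $m=o(q^n)$.
\end{theorem}

\begin{proof}
Let $\cA$ be $1$-dense. After a translation we may assume $0\in\cA$. The first
columns of the remaining matrices form a generator matrix of a linear code of
length $|\cA|-1$, dimension $m$ and minimum distance at least $(q-1)q^{n-1}$. The
Griesmer bound \cite{SS} gives
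\[
|\cA|-1\ge\sum_{i=0}^{m-1}\bigl\lceil(q-1)q^{n-1-i}\bigr\rceil=q^n-1+m-n .
\]
For general $k$, partition a $k$-dense set according to the first $k-1$ rows.
When these rows are deleted, each of the $q^{(k-1)n}$ classes becomes a $1$-dense
set of matrices with $m-k+1$ rows.
\end{proof}

The next lemma splits a constraint along the kernel of a linear map.

\begin{lemma}\label{le:split}
Let $(W,\varphi)$ be a $k$-constraint, let $\pi\colon\F^m\to\F^{m'}$ be linear,
and put $j=\dim(W\cap\ker\pi)$. Then $\varphi=A+B\circ\pi$ on $W$ for some
$A\in\cD_j(m,n)$ and $B\in\cD_{k-j}(m',n)$. If a linear form on $\pi(W)$ is also
given, we may instead take $(B,\alpha)\in\cD_{k-j}(m',n+1)$, where $\alpha$
extends this form.
\end{lemma}

\begin{proof}
Choose $A$ equal to $\varphi$ on $W\cap\ker\pi$. Then $\varphi-A$ factors through
$\pi(W)$, which has dimension $k-j$.
\end{proof}

\section{Dense Sets from Convolutions}\label{sec:conv}

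This section contains two theorems. The first determines $\mu_1$ asymptotically
for very tall matrices. The second is a weak form of the main theorem and will be
used in its proof.

\begin{theorem}\label{th:tall}
Fix $q$ and $0<\eps<1$. As $m\to\infty$, we have
$\mu_1(m,n,q)=(1+o(1))(q-1)m$, uniformly for all $n\ge1$ with
$q^n\le m^{1-\eps}$.
\end{theorem}

\begin{theorem}\label{th:weak}
Fix $q$, $k$ and $\beta>0$. Then $\rho_k(m,n)=O(m^\beta)$, uniformly for
$1\le m\le q^n$.
\end{theorem}

Both rest on one construction. Let $V$ be an $\F$-space with $|V|\le h^d$. Assign
distinct points $c_v\in\{0,\dots,h-1\}^d$ to the vectors $v\in V$, and lift them
to the paraboloid by setting $e_v=(c_v,\|c_v\|^2)\in\mathbb Z^{d+1}$. Let
$\mathcal P\subseteq\{0,\dots,H-1\}^d\times\{0,\dots,H'-1\}$, and consider
vectors $u=(u_y)_{y\in\mathcal P}$ made up of \emph{pieces} $u_y\in\F^{\bar m}$.
Put $u_y=0$ for $y\notin\mathcal P$. For $x$ in
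$\mathcal X=\mathcal P+\{e_v:v\in V\}$ define
\[
\pi_x(u)=\sum_{v\in V}u_{x-e_v},\qquad
\chi_x(u)=\sum_{v\in V}v\otimes u_{x-e_v}.
\]
Note that
\begin{equation}\label{eq:X}
|\mathcal X|\le(H+h)^d(H'+dh^2).
\end{equation}

\begin{lemma}\label{le:conv}
For every subspace $W\ne0$ and every $v\in V$ there are $x\in\mathcal X$ and
$y\in\mathcal P$ such that the piece $u_y$ does not vanish identically on $W$,
and $\pi_x(u)=u_y$, $\chi_x(u)=v\otimes u_y$ for all $u\in W$.
\end{lemma}

\begin{proof}
Consider the linear function $\omega(c,c')=c'-2\langle c_v,c\rangle$ on
$\mathbb Z^d\times\mathbb Z$. For $v'\ne v$ we have
$\omega(e_{v'})-\omega(e_v)=\|c_{v'}-c_v\|^2>0$. Among the positions whose piece
does not vanish on $W$, choose $y$ with $\omega(y)$ minimal, and put $x=y+e_v$.
For $v'\ne v$ we get $\omega(x-e_{v'})<\omega(y)$, so the piece at $x-e_{v'}$
vanishes on $W$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:tall}]
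The first columns of a $1$-dense set form a $1$-dense set, so \eqref{eq:JBS}
gives the lower bound. For the upper bound take
\[
V=\F^n,\quad d=\lceil2/\eps\rceil,\quad h=\lceil q^{n/d}\rceil,\quad
H=\lceil m^{1/(d+2)}\rceil,\quad H'=H^2,
\]
together with $\bar m=1$ and $|\mathcal P|=m$. By Lemma~\ref{le:conv}, the maps
$\lambda\chi_x$ with $\lambda\in\F^\times$ and $x\in\mathcal X$ form a $1$-dense
set. Since $(1-\eps)/d<1/(d+2)$, we have $h=o(H)$, and \eqref{eq:X} gives
$|\mathcal X|\le(1+o(1))m$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:weak}]
We use induction on $k$, the case $k=0$ being trivial. We may assume $m\ge2$ and
$\beta<1$, and it suffices to prove the bound $O(m^{(k+3)\beta})$. Put
$r=\lceil\beta\log_qm\rceil$ and $b=q^r$. We claim that for all $M\ge1$ and
$N\ge r$, with $\bar M=\lceil M/b\rceil$,
\begin{equation}\label{eq:rec}
\rho_k(M,N)\le C\,b^\beta\rho_k(\bar M,N-r+k)
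+b\sum_{j=1}^{k-1}\rho_j(M,N)\,\rho_{k-j}(\bar M,N),
\end{equation}
where $C\ge1$ depends only on $q,k,\beta$.

Cut the vectors of $\F^M$, padded with zeros, into $b$ pieces of length $\bar M$.
Use the above construction with $V=\F^r$, $d=\lceil2/\beta\rceil$,
$H=h=\lceil b^{1/d}\rceil$ and $H'=1$. Then $|\mathcal X|=O(b^{1+\beta})$. Let
$(W,\varphi)$ be a $k$-constraint. If some piece is neither zero nor injective on
$W$, we apply Lemma~\ref{le:split} with this piece as $\pi$. These constraints
account for the second term of \eqref{eq:rec}.

Otherwise write $\varphi=(\varphi_1,\varphi_2)$ with values in
$V\oplus\F^{N-r}$. Choose a basis $w_1,\dots,w_k$ of $W$, with coordinate map
$P_0\colon W\to\F^k$. Apply Lemma~\ref{le:conv} with $v=\varphi_1(w_1)$. The
resulting $\pi_x$ is injective on $W$. Hence there is
$(B,P)\in\cD_k(\bar M,N-r+k)$ with $B\circ\pi_x=\varphi_2$ and
$P\circ\pi_x=P_0$ on $W$. Let $\alpha$ be the first component of $P$. The map
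$E=(1\otimes\alpha)\circ\chi_x$ sends $w_1$ to $v$. Therefore
$\varphi_1=E+X\circ P\circ\pi_x$ on $W$, where $X\colon\F^k\to V$ kills the first
unit vector. The matrix so obtained is determined by $x$, $(B,P)$ and $X$, for
which there are $|\mathcal X|\,\mu_k(\bar M,N-r+k)\,b^{k-1}$ choices. This proves
\eqref{eq:rec}.

Now put $m_i=\lceil m/b^i\rceil$ and $n_i=n-i(r-k)$, and let $I$ be least with
$m_I\le b$. For $i<I$ we have $b^{i+1}<m\le q^n$. It follows that $I<1/\beta$,
and that $n_i\ge r$ and $m_i\le q^{n_i}$ for $i<I$. Apply \eqref{eq:rec} to
$(m_i,n_i)$ for all $i<I$. By the induction hypothesis its second term is
$O(bm^{2\beta})$, and $\rho_k(m_I,n_I)\le b^k$ by \eqref{eq:crude}. Since
$b^I\le m$ and $b\le qm^\beta$, we obtain
\[
\rho_k(m,n)=O\bigl(b^{\beta I}(b^k+bm^{2\beta})\bigr)=O(m^{(k+3)\beta}).\qedhere
\]
\end{proof}

\section{Asymptotically Perfect Dense Sets}\label{sec:main}

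We come to the main result.

\begin{theorem}\label{th:main}
Fix a prime power $q$, an integer $k\ge1$ and $0<\eps<1$. There is $\delta>0$
such that
\[
\mu_k(m,n,q)=\bigl(1+O(n^{-\delta})\bigr)q^{kn},
\]
uniformly for $k\le m\le q^{(1-\eps)n}$.
\end{theorem}

The proof requires two lemmas. The first provides compressions $H_v$, indexed by
the vectors of a space $V$, which divide the dimension by almost $|V|$. Whenever
$H_v$ kills a nonzero vector $u$, the index $v$ can be read off linearly from $u$
with one of far fewer than $|V|$ devices. Write $q=p^\kappa$ with $p$ prime.

\begin{lemma}\label{le:compress}
Let $0<\eta<1/3$. There is a positive integer $r=r(q,\eta)$ with the following
property. Let $g$ be coprime to $\kappa$ and sufficiently large in terms of $q$
and $\eta$. Put $K=\F_{q^g}$ and $V=K^r$, and let $m\ge|V|^2$. Then there exist
\begin{itemize}
\item $\F$-linear maps $H_v$ $(v\in V)$ from $\F^m$ to an $\F$-space of dimension
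at most $m|V|^{3\eta-1}$, and
\item a set $\cE$ of at most $|V|/|K|^2$ pairs of $\F$-linear maps
$\pi\colon\F^m\to K^{2m}$, $\chi\colon\F^m\to V\otimes_KK^{2m}$,
\end{itemize}
such that, whenever $u\ne0$ and $H_v(u)=0$, some $(\pi,\chi)\in\cE$ satisfies
\[
\pi(u)\ne0\qquad\text{and}\qquad\chi(u)=v\otimes\pi(u).
\]
\end{lemma}

\begin{proof}
\emph{The equations.} Choose positive integers $z,h,l,L$, in this order, with
\[
\eta z\ge2\kappa+2,\qquad \eta h\ge z+2\kappa+2,\qquad
\eta l\ge h(h+z),\qquad \eta Ll\ge l^2+\kappa .
\]
Put $t=p^g$ and $K_0=\F_t\subseteq K$, so that $|K|=t^\kappa$. We use $D=Ll+z$
variables: $L$ blocks $X_{b,1},\dots,X_{b,l}$ $(1\le b\le L)$, and
$Z_1,\dots,Z_z$. For each pair $(b,j)$ consider the equation
\begin{align}
X_{b,j}&=\xi_{b,j}+\sum_{i>j}s_{j,i}X_{b,i}&&\text{if }j\le l-h,\tag{S}\\
X_{b,j}&=\xi_{b,j}+\sum_{i>j}s_{b,j,i}X_{b,i}+\sum_{i=1}^zs'_{b,j,i}Z_i
&&\text{if }j>l-h,\tag{P}
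\end{align}
with coefficients in $K_0$. The slopes in (S) are shared by all blocks, while
those in (P) are private to one equation. The number $\Lambda$ of coefficients
satisfies $Ll\le\Lambda\le Ll+l^2+Lh(h+z)$. Put $r=\lceil\Lambda/\kappa\rceil$,
so that
\begin{equation}\label{eq:r}
Ll\le\kappa r\le(1+2\eta)Ll .
\end{equation}
The space $V$ has dimension $\kappa r$ over $K_0$. Fix a $K_0$-basis of $V$, and
use the first $\Lambda$ coordinates of $v\in V$ as the coefficients of (S) and
(P).

\emph{The maps $H_v$.} Put $e=\lfloor t^{1-\eta}/D\rfloor$. Since
$e^D\le|V|^2\le m$, the number $\bar m=\lceil m/e^D\rceil$ is at most $2m/e^D$.
Embed $\F^m$ linearly into the space of polynomials in our $D$ variables that
have coefficients in $\F^{\bar m}$ and degree less than $e$ in each variable.
Substitute the equations into $u$ one at a time, in lexicographic order of
$(b,j)$, and let $H_v(u)$ be the result. It is a polynomial in $Z_1,\dots,Z_z$ of
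degree less than $De$ with coefficients in $K^{\bar m}$. Such polynomials form an
$\F$-space of dimension at most
\[
g(De)^z\bar m\le2gD^zm/e^{Ll}.
\]
By \eqref{eq:r} we have $(1-\eta)Ll>(1-3\eta)\kappa r$. Hence the dimension is at
most $m|V|^{3\eta-1}$ for large $g$.

\emph{The first vanishing.} Suppose that $u\ne0$ and $H_v(u)=0$. Let $(b,j)$ be
the first equation whose substitution gives the zero polynomial, and let
$\tilde u\ne0$ be the polynomial just before it. Write this equation as
\[
Y_0=\xi+s_1Y_1+\dots+s_aY_a,
\]
where $Y_0=X_{b,j}$, and $Y_1,\dots,Y_a$ are the variables on its right-hand
side. We have $a\ge h$ for type (S) and $a\ge z$ for type (P). Then
\[
\tilde u=\Bigl(Y_0-\xi-\sum_is_iY_i\Bigr)^{\nu}u^*,\qquad1\le\nu<De,
\]
where $u^*$ stays nonzero when the equation is substituted. Besides
$Y_0,\dots,Y_a$, these polynomials involve only the variables of later blocks
and, for type (S), the variables $Z_i$.

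Fix once and for all a set $T\subseteq K_0$ with $|T|=De$. All degrees are less
than $|T|$. So we can give values $y_1,\dots,y_a\in T$ to $Y_1,\dots,Y_a$, the
value $y_0=\xi+\sum s_iy_i$ to $Y_0$ and, for type (S), values in $T$ to the
$Z_i$, in such a way that $u^*$ becomes a nonzero polynomial $\zeta$ in the
variables of later blocks.

Let $\hat u$ arise from $\tilde u$ by replacing each $Y_i$ with $Y_i+y_i$ and,
for type (S), inserting the chosen values of the $Z_i$. The homogeneous part of
$\hat u$ of degree $\nu$ in $Y_0,\dots,Y_a$ is
\begin{equation}\label{eq:leading}
\Bigl(Y_0-\sum_is_iY_i\Bigr)^{\nu}\zeta .
\end{equation}

\emph{Records.} The \emph{record} of $(u,v)$ consists of $b,j,\nu$, the values
chosen in $T$, and the list of coordinates of $v$, changed as follows.
\begin{itemize}
\item The slopes $s_1,\dots,s_a$ are deleted, and $\xi_{b,j}$ is replaced by
$y_0$.
\item For type (S), each $\xi_{b',j'}$ with $b'<b$ is replaced by $x_{b',j'}$,
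the value of $X_{b',j'}$ determined by the equations of block $b'$ and the chosen
values of the $Z_i$.
\end{itemize}
A record has two properties.

(i) It determines the $\F$-linear map $u\mapsto\hat u$. For type (P), it contains
the coefficients of all earlier equations. For type (S), the map inserts the
recorded constants for the $Z_i$ and for the variables of earlier blocks,
substitutes the equations $(b,j')$ with $j'<j$, and translates by $(y_i)$. None
of this uses the deleted slopes.

(ii) It determines $v_0,\dots,v_a\in V$ with $v=v_0+\sum_{i=1}^as_iv_i$. Indeed,
each replaced constant $\xi_{b',j'}$ is recovered by inserting the recorded
values of the variables into equation $(b',j')$. This expresses it as an affine
function of $s_1,\dots,s_a$ whose coefficients are determined by the record.

For a given equation of type (S), the number of possible records is at most
\[
(De)^{a+z+1}t^{-a}|V|\le t^{z+1-\eta h}|V|\le t^{-2\kappa-1}|V|.
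\]
For type (P) it is at most
\[
(De)^{a+1}t^{-a}|V|\le t^{1-\eta z}|V|\le t^{-2\kappa-1}|V|.
\]
So there are at most $|V|/|K|^2$ records in all, once $t\ge D$.

\emph{The set $\cE$.} We attach a pair $(\pi,\chi)$ to each record. Write
$\nu=\nu_0\nu_1$, where $\nu_0$ is a power of $p$ and $p\nmid\nu_1$. Since $g$ is
coprime to $\kappa$, the map $x\mapsto x^q$ generates the automorphism group of
$K_0$. Hence some $\F$-linear automorphism $\sigma$ of $K$ satisfies
$\sigma(s^{\nu_0})=s$ for all $s\in K_0$. Let $[\,\cdot\,]$ denote extraction of
a coefficient with respect to $Y_0,\dots,Y_a$, and define
\[
\pi(u)=\sigma\bigl([Y_0^\nu]\hat u\bigr),\qquad
\chi_i(u)=-\nu_1^{-1}\,\sigma\bigl([Y_0^{\nu-\nu_0}Y_i^{\nu_0}]\hat u\bigr)
\quad(1\le i\le a).
\]
By (i), these are $\F$-linear maps on $\F^m$ that depend only on the record.
Their values are polynomials in the variables of later blocks, of degree less
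than $e$ in each, with coefficients in $K^{\bar m}$. Since $e^D\bar m\le2m$, we
may regard the values as elements of $K^{2m}$. Put
\[
\chi=v_0\otimes\pi+\sum_{i=1}^av_i\otimes\chi_i .
\]
For the pair $(u,v)$ considered above, \eqref{eq:leading} equals
$\bigl(Y_0^{\nu_0}-\sum s_i^{\nu_0}Y_i^{\nu_0}\bigr)^{\nu_1}\zeta$. Therefore
$\pi(u)=\sigma(\zeta)\ne0$ and $\chi_i(u)=s_i\pi(u)$. By (ii),
$\chi(u)=v\otimes\pi(u)$.
\end{proof}

\begin{remark}
Sharing the slopes in (S) is what gives the exponent $1-\eps$. It ensures that
almost every coordinate of $v$ is a constant $\xi_{b,j}$, and each such constant
eliminates one variable. The private equations leave only $z$ free parameters in
the finished blocks, so that a point of these blocks is cheap to record.
\end{remark}

The second lemma trades columns for rows at an almost optimal rate.

\begin{lemma}\label{le:reduce}
Fix $q$, $k\ge1$ and $0<\eps<1$. There is $\delta>0$ such that the following
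holds for all sufficiently large $m$ and all $n$ with $m\le q^{(1-\eps)n}$. For
some integer $n'$ with $1\le n'<n$, the number
$m'=\lfloor mq^{-(1-\eps)n'}\rfloor$ satisfies $k\le m'\le m/2$ and
\[
\rho_k(m,n)\le\rho_k(m',n-n')+m^{-\delta}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:compress} with $\eta=\eps/4$, and with the largest
$g\equiv1\pmod\kappa$ such that $|V|\le m^{\eps/2}$. Then $|V|$ has the order of
magnitude $m^{\eps/2}$. Put $n'=gr$ and $a=\lfloor\eta n'\rfloor$, and identify
$V$ with $\F^{n'}$. We have $n'\le\eps n/2$. For large $m$ we also have
\[
k\le a\le n'\le n-n',\qquad k\le m'\le m/2,\qquad 2gm\le m|V|\le q^{n-n'}.
\]
The last inequality allows the applications of Th.~\ref{th:weak} below, with a
small $\beta>0$ to be chosen at the end.

Let $(W,\varphi)$ be a $k$-constraint. Write $\varphi=(\varphi_1,\varphi_2)$ with
values in $V\oplus\F^{n-n'}$, and let $\theta\colon W\to\F^a$ consist of the
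first $a$ components of $\varphi_2$. We distinguish three cases and count the
matrices used in each.

\emph{Case 1: $\theta$ is not injective.} Choose an isomorphism
$P_0\colon W\to\F^k$. Some $(B,P)\in\cD_k(m,n-a+k)$ is such that $P$ extends
$P_0$ and $B$ extends the other $n-a$ components of $\varphi$. Then
$\theta=X\circ P$ on $W$ for a noninjective map $X\colon\F^k\to\F^a$. There are
at most $q^{k+(k-1)a}$ such maps. So this case needs $O(m^\beta q^{-a})\,q^{kn}$
matrices.

\emph{Case 2: $H_v(w)=0$ for some nonzero $w\in W$, where $v=\varphi_1(w)$.}
Choose $(\pi,\chi)\in\cE$ for $w$ and $v$. Choose an isomorphism
$P_0\colon W\to\F^k$ that sends $w$ to the first unit vector. Apply
Lemma~\ref{le:split} to the constraint $(W,(\varphi_2,P_0))$ and the map $\pi$,
regarding $K^{2m}$ as $\F^{2gm}$. We obtain a map $(B,P)$ on $\F^m$ extending
$(\varphi_2,P_0)$, and an $\F$-linear form $\alpha$ on $K^{2m}$ with
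$\alpha(\pi(w))=1$. For given $\pi$, the number of possibilities for
$(B,P,\alpha)$ is at most
\[
\sum_{j=0}^{k-1}\mu_j(m,n-n'+k)\,\mu_{k-j}(2gm,n-n'+k+1)
=O(m^{3\beta})\,q^{k(n-n')}.
\]
There is a unique $K$-linear form $\tilde\alpha$ with
$\operatorname{Tr}_{K/\F}\circ\,\tilde\alpha=\alpha$, and
$\gamma=\tilde\alpha(\pi(w))$ is nonzero. The map
$E=\gamma^{-1}(1\otimes\tilde\alpha)\circ\chi$ sends $w$ to $v$. Hence
$\varphi_1=E+X\circ P$ on $W$, where $X\colon\F^k\to V$ kills the first unit
vector. There are at most $|\cE|\,|K|\,|V|^{k-1}\le|V|^k/|K|$ choices for
$(\pi,\chi)$, $\gamma$ and $X$. So this case needs $O(m^{3\beta}/|K|)\,q^{kn}$
matrices.

\emph{Case 3: neither of the above holds.} Since $k\le a\le n'$, the set
$\cD_k(a,n')$ is an MRD code of size $|V|^k$. As $\theta$ is injective, this set
contains a map $C$ with $\varphi_1=C\circ\theta$. Define
\[
H^C(u)=\bigl(H_{C(y)}(u)\bigr)_{y\in\F^a}.
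\]
The values of $H^C$ lie in a space of dimension at most
$q^am|V|^{3\eta-1}\le m|V|^{\eps-1}$, which we embed in $\F^{m'}$. For nonzero
$w\in W$, the component of $H^C(w)$ with index $y=\theta(w)$ is
$H_{\varphi_1(w)}(w)$, which is nonzero. Thus $H^C$ is injective on $W$, and
there is $B\in\cD_k(m',n-n')$ with $B\circ H^C=\varphi_2$ on $W$. Let $B_1$
consist of the first $a$ components of $B$. Then
\[
(C\circ B_1\circ H^C,\;B\circ H^C)
\]
satisfies the constraint. This matrix depends only on $C$ and $B$, so this case
needs at most $\rho_k(m',n-n')\,q^{kn}$ matrices.

Both $q^a\ge|V|^\eta/q$ and $|K|=|V|^{1/r}$ exceed a fixed positive power of $m$.
For small enough $\beta$ and $\delta$, Cases 1 and 2 therefore contribute at most
$m^{-\delta}q^{kn}$ matrices.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:main}]
Let $n$ be large. Starting from $(m_0,n_0)=(m,n)$, apply Lemma~\ref{le:reduce}
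with $\eps/2$ in place of $\eps$ as long as $m_i>\eps n/2$, and call the
resulting pair $(m_{i+1},n_{i+1})$. At every stage
\[
1\le m_i\le m\,q^{-(1-\eps/2)(n-n_i)}.
\]
This gives $m_i\le q^{(1-\eps/2)n_i}$, so the lemma remains applicable. It also
gives
\[
n-n_i\le\frac{1-\eps}{1-\eps/2}\,n\le(1-\eps/2)n .
\]
Hence the process stops at a pair with $k\le m_I\le\eps n/2\le n_I$, and an MRD
code shows that $\rho_k(m_I,n_I)=1$. The numbers $m_i$ with $i<I$ exceed
$\eps n/2$ and decrease at least geometrically. Therefore
\[
1\le\rho_k(m,n)\le1+\sum_{i<I}m_i^{-\delta}=1+O(n^{-\delta}).\qedhere
\]
\end{proof}

Together with Th.~\ref{th:tall} this yields an asymptotic version of
\eqref{eq:JBS} for matrices.

\begin{corollary}\label{co:max}
Fix $q$ and $0<\eps<1$. If $m+n\to\infty$ subject to $m\le q^{(1-\eps)n}$ or
$m\ge q^{(1+\eps)n}$, then
\[
\mu_1(m,n,q)=(1+o(1))\max\{q^n,(q-1)m\}.
\]
\end{corollary}

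\section{Dense Sets over Large Fields}\label{sec:large}

In this section the size of the matrices is fixed and $q$ grows. Implied
constants depend only on $k,m,n$.

\begin{theorem}\label{th:large}
Fix $k,m,n$ with $1\le k\le m$ and $k<n$. Then
\[
\mu_k(m,n,q)=\bigl(1+O(q^{-1/m^k})\bigr)q^{kn}.
\]
\end{theorem}

For example, $\mu_1(m,2,q)\sim q^2$ for every $m$, although
$\mu_1(m,1,q)\sim mq$. Here a much simpler lemma takes the place of
Lemma~\ref{le:compress}.

\begin{lemma}\label{le:digits}
Let $m\ge2$, and let $t\ge1$ be an integer with $t^{m-1}\le q-1$. There are
linear forms $\psi_\lambda$ $(\lambda\in\F^\times)$ on $\F^m$, at most $t^{m-1}$
of them distinct, and a set $\cE$ of at most $2mq/t$ pairs $(\psi,\chi)$ of
linear forms, each $\psi$ being a coordinate, with the following property. If
$\psi_\lambda$ vanishes on a subspace $W\ne0$, then some $(\psi,\chi)\in\cE$ has
$\psi|_W\ne0$ and $\chi|_W=\lambda\psi|_W$.
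\end{lemma}

\begin{proof}
Let $\omega$ be a primitive element, and write $\lambda=\omega^e$ with
$0\le e<q-1$. Expand $e=\sum_{i=1}^me_it^{i-1}$, where $0\le e_i<t$ for $i<m$.
The last digit $e_m$ takes at most $2q/t^{m-1}$ values. Put
$\lambda_i=\omega^{e_it^{i-1}}$ and
\[
\psi_\lambda(u)=u_m-\sum_{i<m}\lambda_iu_i .
\]
If $\psi_\lambda$ vanishes on $W\ne0$, then some coordinate $\psi(u)=u_i$ with
$i<m$ does not. On $W$, the form $\lambda\psi$ agrees with
\[
\chi(u)=\frac{\lambda}{\lambda_i}\Bigl(u_m-\sum_{j<m,\ j\ne i}\lambda_ju_j\Bigr).
\]
This form does not depend on the digit $e_i$. So for each $i$ there are at most
$2q/t$ possibilities for it.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:large}]
We may assume that $m\ge2$ and that $q$ is large. Given a $j$-constraint
$(W,\varphi)$ with $1\le j\le k$, represent $\varphi$ by a $j\times n$ matrix.
Let $\Delta$ be its minor on the columns $1,\dots,j$, and $\Delta'$ its minor on
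the columns $1,\dots,j-1,j+1$. Call the constraint \emph{regular} if
$\Delta\Delta'\ne0$. In that case $\lambda=\Delta'/\Delta$ depends only on the
subspace $\varphi(W)$. The $0$-constraint counts as regular, with $\Delta=1$.

Put $\delta_j=m^{-j}$. For $j=0,\dots,k$ we construct sets $\cM_j$ and $\cS_j$ of
matrices such that
\begin{itemize}
\item $\cM_j\cup\cS_j$ is $j$-dense, and every irregular $j$-constraint is
satisfied by a member of $\cS_j$;
\item $|\cM_j|\le q^{jn}$, and all members of $\cM_j$ have rank at most $j$;
\item $|\cS_j|=O(q^{jn-\delta_j})$.
\end{itemize}
The theorem is the case $j=k$. Start with $\cM_0=\{0\}$ and $\cS_0=\emptyset$.

Let $j\ge1$. Only $O(q^{jn-1})$ matrices of size $j\times n$ have
$\Delta\Delta'=0$. As in \eqref{eq:crude}, all irregular constraints can thus be
satisfied with $O(q^{jn-1})$ matrices, which we put into $\cS_j$.

Now let $(W,\varphi)$ be regular, and use Lemma~\ref{le:digits} with
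$t=\lfloor q^{\delta_j}\rfloor$. Put $\psi=\psi_\lambda$ if this form is nonzero
on $W$. Otherwise take $(\psi,\chi)\in\cE$ as in the lemma. Let
$W'=W\cap\ker\psi$, and choose $A'\in\cM_{j-1}\cup\cS_{j-1}$ equal to $\varphi$
on $W'$, taking $A'\in\cS_{j-1}$ if possible. Pick $w\in W$ with $\psi(w)=1$, and
set $v=\varphi(w)-A'(w)$. Then
\[
A(u)=A'(u)+\psi(u)v
\]
satisfies the constraint. If $A'\in\cS_{j-1}$, we put $A$ into $\cS_j$. The
number of such matrices is at most
\[
|\cS_{j-1}|(t^{m-1}+m)q^n=O(q^{jn-\delta_{j-1}+(m-1)\delta_j})
=O(q^{jn-\delta_j}).
\]

Otherwise $(W',\varphi|_{W'})$ is regular, and $A'$ has rank at most $j-1$. Hence
the image of $A'$ is $\varphi(W')$, and this image spans $\varphi(W)$ together
with $v$. Fix a basis of the image, depending only on $A'$, and append $v$ as a
last row. The two minors become linear forms $\alpha(v)$ and $\beta(v)$
determined by $A'$, and $\lambda=\beta(v)/\alpha(v)$.

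If $\psi=\psi_\lambda$, then $A$ is determined by $A'$ and $v$ and has rank at
most $j$. These matrices make up $\cM_j$, so that $|\cM_j|\le q^{jn}$.

It remains to treat the case $(\psi,\chi)\in\cE$. Since the constraint on $W'$ is
regular, $\beta$ is nonzero on the $(j+1)$th unit vector, while $\alpha$ vanishes
on it. Let $v_0$ be the multiple of this vector with $\beta(v_0)=1$. Then
$v=v'+\lambda\alpha(v')v_0$ for some $v'\in\ker\beta$. As $\chi=\lambda\psi$ on
$W$, the map
\[
u\mapsto A'(u)+\psi(u)v'+\chi(u)\alpha(v')v_0
\]
also satisfies the constraint, and we put it into $\cS_j$. It is determined by
$A'$, $v'$ and $(\psi,\chi)$. So at most
$q^{(j-1)n}\cdot q^{n-1}\cdot2mq/t=O(q^{jn-\delta_j})$ matrices arise in this
way.
\end{proof}

\section{Conclusion}\label{sec:concl}

For $k\le\min\{m,n\}$, the counting bound for $k$-dense sets is attained exactly
only up to $m=n$. For fixed $q$ and $k$, we have shown that it is attained
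asymptotically up to $m=q^{(1-\eps)n}$, and not when $m$ has the order of $q^n$.
For $k=1$, the bound of Jamison, Brouwer and Schrijver is asymptotically sharp
from $m=q^{(1+\eps)n}$ on. The constants in our proofs are large, and the results
say little about small parameters. They also leave the transition itself open.

\begin{problem}
Fix $q$ and $k$. Does $\mu_k(m,n,q)\sim q^{kn}$ hold for all $k\le m=o(q^n)$?
What is the size of $\mu_1(m,n,q)$ when $m/q^n$ tends to a positive constant?
\end{problem}

By \eqref{eq:JBS}, the hypothesis $k<n$ in Th.~\ref{th:large} cannot be dropped
for $k=1$. Our proof uses it to attach an invariant $\lambda$ to the image of a
constraint, and this is impossible when $k=n$.

\begin{problem}
Fix $m>k\ge2$. Is $\mu_k(m,k,q)\sim q^{k^2}$ as $q\to\infty$?
\end{problem}

\end{document}
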